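\documentclass{siamart0516}

\usepackage{amsfonts,amssymb}
\newsiamremark{rem}{Remark}
\newsiamremark{assumption}{Assumption}
\numberwithin{theorem}{section}

\newcommand{\real}{{\mathbb{R}}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf \textit{(#1).}}}

\title{Short Convergence Proofs for the Spatial Self-Organization of
  Multi-Agent Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{keywords}
  Self-organization, Density control, Pseudo-localization, Mass
  coordinates, Comparison principle
\end{keywords}

\begin{AMS}
  35B40, 35B50, 93C20, 93D15
\end{AMS}

\begin{abstract}
  In this work, we give short proofs of the convergence theorems of
  Krishnan and Mart\'inez for position-free density control of swarms in
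  1D and 2D. As in their paper, a global and sufficiently smooth solution
  is assumed to exist. In 1D, labeling each agent by the mass to its left
  reduces the closed loop to a heat equation and a linear scalar ODE. For
  a positive Lipschitz target density, this gives exponential convergence
  without the uniform bounds on the solution that were originally assumed.
  In 2D, convergence of the domain follows from the equation of a damped
  oscillator. Convergence of the density in $L^2$, under the original
  assumption that it stays bounded in $H^1$, follows from an energy
  identity and the extraction of one subsequence. None of the proofs uses
  an invariance principle.
\end{abstract}

\section{Introduction}
A swarm self-organizes when local interactions among its agents produce a
prescribed large-scale pattern. For a very large swarm, the pattern is
naturally described by a density, and the design problem is to find a
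velocity field that carries the current density to the desired one. The
problem is harder when the agents do not know where they are, since they
then cannot read off the desired density at their own location.

In the literature, one approach is to choose the velocity so that the
density error obeys the heat equation~\cite{EA:17,ECB:26}. This requires
local knowledge of the target. Krishnan and Mart\'inez~\cite{KM:18} dispense
with position measurements by having the agents compute artificial
coordinates, a process they call pseudo-localization. Their main results
are a convergence theorem in 1D~\cite[Theorem~4.6]{KM:18} and its 2D
counterpart, which has one part for the domain and one for the
density~\cite[Theorems~5.3 and~5.4]{KM:18}. Each is argued through a
Lyapunov functional, a compact embedding and the LaSalle Invariance
Principle. We know of no other proofs of these theorems.

A second line of work describes 1D motion in mass coordinates. These are
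classical in gas dynamics, as is the idea of solving an ODE in time for the
reciprocal of the density~\cite{KS:77}. In swarm control, they are used
in~\cite{EPB:24} to decouple an optimal tracking problem. They also appear
in~\cite[Section~4.1]{KM:18}, where they serve to discretize the
pseudo-localization equation but are not used in the convergence proof.

A third line of work concerns viscous compressible fluids driven by a
potential force. There, convergence to equilibrium is shown by passing to a
static limit on time windows of unit length; see~\cite{FP:99,NS:00} and,
recently,~\cite{SX:26}. Uniqueness of the static density in the presence of
vacuum is studied in~\cite{FP:98,RE:01}. These papers treat a different
momentum equation. We borrow the time-window method from them, but none of
their theorems.

The main contribution of this paper is a simpler proof of each of the three
theorems of~\cite{KM:18}, for the same control laws and under the same or
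weaker assumptions. In particular, we also assume that a global smooth
solution is given. In 1D, one comparison function and one linear ODE replace
the Lyapunov functional, the compactness argument and the identification of
the limit. For the positive Lipschitz targets of~\cite{KM:18}, they also
yield an exponential rate and remove the uniform bounds assumed on the
solution. For the 2D domain, we solve the equation of each boundary agent.
For the 2D density, we keep the energy and the $H^1$ bound on the density
from~\cite{KM:18}, and replace the Invariance Principle and the analysis of
its invariant set by a direct passage to the limit. The new proofs also
avoid two gaps in the original arguments, described in
Remarks~\ref{rem:1D} and~\ref{rem:2D}.

Section~\ref{sec:prelim} fixes the notation and recalls two textbook facts,
and Section~\ref{sec:approach} explains the approach. The 1D theorem is
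proved in Section~\ref{sec:1D} and the 2D theorems in Section~\ref{sec:2D}.
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $f_+=\max\{f,0\}$ and
$\|f\|_{H^1}^2=\|f\|_{L^2}^2+\|\nabla f\|_{L^2}^2$, and $d_H$ is the
Hausdorff distance. A dot denotes the total time derivative, which for a
field is taken along the motion of an agent. The notation
$\Oc(e^{-\lambda t})$ stands for a quantity bounded by $Ce^{-\lambda t}$ for
all large $t$, where $C$ may depend on the solution and on $\lambda$ but not
on the agent or the point considered.

The following two facts are needed only in Section~\ref{sec:stage3}. In
both, $\Omega\subset\real^2$ is a bounded connected open set with Lipschitz
boundary.

\begin{lemma}\longthmtitle{Rellich-Kondrachov Theorem~\cite{AF:03}}
\label{le:rellich}
Every bounded sequence in $H^1(\Omega)$ has a subsequence that converges
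strongly in $L^2(\Omega)$ and weakly in $H^1(\Omega)$. Hence, if such a
sequence converges in $L^1(\Omega)$, then the whole sequence converges to
the same limit in these two senses.
\end{lemma}

\begin{lemma}\longthmtitle{Gradient of the positive part~\cite[Chapter~7]{GT:01}}
\label{le:plus}
If $f\in H^1(\Omega)$, then $f_+\in H^1(\Omega)$ and
$\nabla f_+=\mathbf{1}_{\{f>0\}}\nabla f$ a.e. A function in $H^1(\Omega)$
whose gradient vanishes a.e.\ is constant.
\end{lemma}

\subsection{Continuum model of the swarm}
At time $t\geq0$, the swarm fills the closure $\bar M(t)$ of a bounded open
set $M(t)$, on which it has a density $\rho(t,\cdot)>0$ of total mass one.
The agents, including those on the boundary, move with a velocity field
$\bv$, so that:
\begin{align}
  \partial_t\rho+\nabla\cdot(\rho\bv)=0.
  \label{eq:continuity}
\end{align}
The target is a density $\rho^*$ of mass one on a domain $M^*$.

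\section{Problem description and conceptual approach}
\label{sec:approach}
The problem is to show that the control laws of~\cite{KM:18} drive $M(t)$
to $M^*$ and $\rho$ to $\rho^*$. In those laws, the target is handed to the
agents as a function $p^*$ of the artificial coordinates.

In 1D, the density and the pseudo-coordinate appear to form a feedback loop.
However, the mass to the left of an agent never changes, and when it is used
as the space variable the density drops out of the pseudo-localization
equation. The loop is therefore a cascade. Its first block is a linear heat
equation, and its second block is a linear ODE for $1/\rho$, one for each
agent.

In 2D, the boundary agents are uncoupled damped oscillators. Once they are
in place, the interior law dissipates an energy, and so the velocity is
small on late time windows. On such a window the density hardly moves and
the driving force must vanish in the limit. The only density of mass one for
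which this force vanishes is $\rho^*$.

\section{Self-organization in one dimension}
\label{sec:1D}
Let $M(t)=(0,L(t))$ and $M^*=(0,L^*)$, and let $\rho^*>0$ on $[0,L^*]$.
Define $\Theta^*(x)=\int_0^x\rho^*$, with $\Theta^*(x)=1$ for $x>L^*$, and
define $p^*$ on $[0,1]$ by $p^*\circ\Theta^*=\rho^*$. The closed loop
of~\cite{KM:18} for the density $\rho$, the pseudo-coordinate $X$ and the
velocity $v$ is:
\begin{align}
  &\partial_t\rho=-\partial_x(\rho v),\qquad
  \partial_tX+v\,\partial_xX
  =\frac1\rho\,\partial_x\Big(\frac{\partial_xX}{\rho}\Big),
  \label{eq:1D}\\
  &v(t,0)=0,\qquad
  \partial_xv=\rho-p^*(X)-\frac{\partial_Xp^*}{\rho\,(\rho+p^*(X))}\,
  \partial_x\Big(\frac{\partial_xX}{\rho}\Big),
  \label{eq:law}\\
  &X(t,0)=0,\qquad X(t,L(t))=\beta(t),\qquad
  \dot\beta=k\Big(2-\beta-\frac{\partial_xX}{\rho}\Big|_{L(t)}\Big),
  \label{eq:boundary}
\end{align}
where $k>0$ and $\dot L=v(t,L)$. As in~\cite{KM:18}, $p^*$ is positive and
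Lipschitz. Since~\eqref{eq:law} evaluates it at $X$, it is understood to be
so on an interval containing $[0,1]$ and the values of $X$. We denote its
Lipschitz constant by $\ell$, so that $|\partial_Xp^*|\leq\ell$, and we set
$m=\min_{[0,1]}p^*>0$.

\begin{assumption}\longthmtitle{Classical solution in one dimension}
\label{as:1D}
The solution of \eqref{eq:1D}--\eqref{eq:boundary} exists for all $t\geq0$.
On the set $\{t\geq0,\ 0\leq x\leq L(t)\}$, the functions $\rho>0$ and $v$
are $C^1$, and $X$ is $C^2$.
\end{assumption}

This is the smoothness part of~\cite[Assumption~4.5]{KM:18}. We do not need
the uniform bounds on $\rho$, $\partial_x\rho$ and the $H^1$ norms that are
also imposed there.

\subsection{Pseudo-localization in mass coordinates}
Let $\Theta(t,x)=\int_0^x\rho(t,\cdot)$. Integrating the first equation
in~\eqref{eq:1D} and using $v(t,0)=0$ gives
$\partial_t\Theta+v\,\partial_x\Theta=0$. Thus $\theta=\Theta(t,x)\in[0,1]$
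is constant along the motion of each agent. We take $(t,\theta)$ as
independent variables, so that the dot is the time derivative at fixed
$\theta$, and $\partial_\theta=\rho^{-1}\partial_x$. By~\eqref{eq:1D}
and~\eqref{eq:boundary}, the error $w=X-\theta$ satisfies:
\begin{align}
  \dot w=\partial_\theta^2w,\qquad w(t,0)=0,\qquad
  \dot w+k(w+\partial_\theta w)=0\quad\text{at }\theta=1.
  \label{eq:heat}
\end{align}
This problem involves neither $\rho$ nor $v$. We estimate its solution by
the classical comparison argument for parabolic equations~\cite{PW:67}.

\begin{lemma}\longthmtitle{Decay of the pseudo-localization error}
\label{le:heat}
Under Assumption~\ref{as:1D}, we have $|w|+|\dot w|=\Oc(e^{-\lambda t})$ for
every $0<\lambda<\min\{1,k\}$.
\end{lemma}
\begin{proof}
Let $z$ be any classical solution of~\eqref{eq:heat}, let
$A>2\max|z(0,\cdot)|$, and set:
\begin{align*}
  \psi=Ae^{-\lambda t}\cos(1-\theta),\qquad f=\psi-z.
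\end{align*}
Since $\cos1>\frac12$, the function $f$ is positive at $t=0$ and at
$\theta=0$. If it does not stay positive, it has a zero $(t_0,\theta_0)$
with $t_0$ minimal. There $\dot f\leq0$, and $f(t_0,\cdot)$ attains its
minimum. If $\theta_0<1$, then $\partial_\theta^2f\geq0$ at that point,
contradicting $\dot f-\partial_\theta^2f=(1-\lambda)\psi>0$. If
$\theta_0=1$, then $\partial_\theta f\leq0$ at that point, contradicting
$\dot f+k(f+\partial_\theta f)=(k-\lambda)\psi>0$. Hence $z<\psi$, and
likewise $-z<\psi$. Therefore:
\begin{align*}
  |z(t,\theta)|\leq2e^{-\lambda t}\max|z(0,\cdot)|.
\end{align*}
Apply this to $z=w$, and then to $z=(w(t+h,\theta)-w(t,\theta))/h$ and let
$h\downarrow0$.
\end{proof}

\subsection{Distributed density control law and analysis}
We can now prove \cite[Theorem~4.6]{KM:18}, with a rate.

\begin{theorem}\longthmtitle{Convergence in one dimension}
\label{th:1D}
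Let $p^*$ be positive and Lipschitz, let Assumption~\ref{as:1D} hold, and
let $0<\lambda<\min\{1,k,m\}$. Then:
\begin{align*}
  |L(t)-L^*|+\max_{[0,L(t)]}|X-\Theta^*|
  +\max_{[0,\min\{L(t),L^*\}]}|\rho-\rho^*|=\Oc(e^{-\lambda t}).
\end{align*}
In particular, $X\rightarrow\Theta^*$ pointwise and, with both densities
extended by zero, $\|\rho-\rho^*\|_{L^2(\real)}=\Oc(e^{-\lambda t/2})$.
\end{theorem}
\begin{proof}
Let $u=1/\rho$. The continuity equation reads $\dot u=u\,\partial_xv$.
Substituting~\eqref{eq:law}, in which
$\rho^{-1}\partial_x(\partial_xX/\rho)=\dot w$, we obtain:
\begin{align}
  \dot u=1-au,\qquad
  a=p^*(X)+\frac{\partial_Xp^*}{\rho+p^*(X)}\,\dot w.
  \label{eq:ode}
\end{align}
By Lemma~\ref{le:heat}, $|p^*(X)-p^*(\theta)|\leq\ell|w|=\Oc(e^{-\lambda t})$.
In particular, the denominator in~\eqref{eq:ode} exceeds $m/2$ for large
$t$, and the same lemma gives $a=p^*(\theta)+\Oc(e^{-\lambda t})$. Hence
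$y=u-1/p^*(\theta)$ satisfies:
\begin{align*}
  \dot y=-ay+\frac{p^*(\theta)-a}{p^*(\theta)}=-ay+\Oc(e^{-\lambda t}).
\end{align*}
Fix $\mu\in(\lambda,m)$, and take $t_0$ so large that this estimate holds
and $a\geq\mu$ for all $t\geq t_0$. By variation of constants:
\begin{align}
  |y(t,\theta)|\leq e^{-\mu(t-t_0)}\max|y(t_0,\cdot)|
  +C\int_{t_0}^te^{-\mu(t-s)}e^{-\lambda s}\,ds=\Oc(e^{-\lambda t}).
  \label{eq:y}
\end{align}

It remains to return to the variable $x$. Agent $\theta$ is located at
$x=\int_0^\theta u$, while $(\Theta^*)^{-1}(\theta)=\int_0^\theta1/p^*$.
By~\eqref{eq:y}, these two points differ by $\Oc(e^{-\lambda t})$. Taking
$\theta=1$ gives the estimate for $L$. Since $\Theta^*$ is Lipschitz, we
also get $\theta=\Theta^*(x)+\Oc(e^{-\lambda t})$, and so:
\begin{align*}
  X&=\theta+w=\Theta^*(x)+\Oc(e^{-\lambda t}),\\
  \rho&=\frac1u=p^*(\theta)+\Oc(e^{-\lambda t})
  =p^*(\Theta^*(x))+\Oc(e^{-\lambda t}).
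\end{align*}
These are the other two estimates, because $p^*\circ\Theta^*=\rho^*$ on
$[0,L^*]$. Finally, both densities are bounded on the interval between
$L(t)$ and $L^*$, whose length is $\Oc(e^{-\lambda t})$. This gives the
$L^2$ estimate.
\end{proof}

\begin{rem}\longthmtitle{The correction term}
\label{rem:1D}
Let $q=p^*(X)$. The Lyapunov functional of~\cite{KM:18} contains the term
$\frac12\int(\rho-q)^2$, whose derivative is
$-\frac12\int(\rho-q)\,[(\rho+q)\,\partial_xv+2\dot q]$. The computation
in~\cite{KM:18} has $\dot q$ in place of $2\dot q$, so the last term
of~\eqref{eq:law} in fact cancels only half of the indefinite contribution.
The proof above needs no cancellation. It applies to~\eqref{eq:law} as
stated, and also when that term is multiplied by any constant. In
particular, Theorem~\ref{th:1D} holds for the simpler law
$\partial_xv=\rho-p^*(X)$.
\end{rem}

\section{Self-organization in two dimensions}
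\label{sec:2D}
The 2D strategy of~\cite{KM:18} runs in three stages, which shape the
domain, compute coordinates on it, and shape the density. Its two theorems
concern the first and the last of these.

\subsection{Stage 1}
The boundary agents are indexed by $\gamma\in[0,1]$. Their positions
$\br(t,\gamma)$ trace the simple closed curve $\partial M(t)$, and their
targets $\br^*(\gamma)$ trace the simple closed curve $\partial M^*$. With
$\be=\br-\br^*$, each boundary agent follows the law:
\begin{align}
  \dot\br=\bv,\qquad\dot\bv=-\be-\bv.
  \label{eq:stage1}
\end{align}
The next result is \cite[Theorem~5.3]{KM:18}, with a rate. The law used by
the interior agents in this stage plays no role in it.

\begin{theorem}\longthmtitle{Convergence of the domain}
\label{th:stage1}
Suppose that $\partial M(t)$ is a simple closed curve for all $t\geq0$, and
that the boundary agents follow~\eqref{eq:stage1} with bounded initial
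velocities. Then:
\begin{align*}
  d_H(\bar M(t),\bar M^*)\leq\max_\gamma|\be(t,\gamma)|=\Oc(e^{-t/2}).
\end{align*}
\end{theorem}
\begin{proof}
For each $\gamma$ we have $\ddot\be+\dot\be+\be=0$. The characteristic roots
are $(-1\pm i\sqrt3)/2$, which gives the rate. Now let $\bz$ belong to
exactly one of $\bar M(t)$ and $\bar M^*$. Then $\bz$ lies on some segment
$[\br(t,\gamma),\br^*(\gamma)]$. Otherwise, the straight-line homotopy
between the two curves would avoid $\bz$, their winding numbers about $\bz$
would agree, and $\bz$ would be inside both or outside both. Hence $\bz$ is
within $\max_\gamma|\be|$ of both sets.
\end{proof}

\subsection{Stage 2}
In this stage the agents compute a harmonic diffeomorphism $\Psi^*$ from
$\bar M^*$ onto a disk. The function $p^*$ is defined by
$p^*\circ\Psi^*=\rho^*$, and \cite[Theorem~5.4]{KM:18} takes $\Psi^*$ as
given. The map enters the next stage only through this composition, so we
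simply write $\rho^*$. Since $p^*$ is Lipschitz and $\Psi^*$ has finite
Dirichlet energy, $\rho^*\in H^1(M^*)$.

\subsection{Stage 3}
\label{sec:stage3}
The domain is now $M^*$. With $\sigma=\rho-\rho^*$, the closed loop
of~\cite{KM:18} is:
\begin{align}
  \partial_t\rho=-\nabla\cdot(\rho\bv),\qquad
  \partial_t\bv=-\rho\nabla\sigma+\Delta\bv-\bv,\qquad
  \bv=0\ \text{ on }\partial M^*.
  \label{eq:stage3}
\end{align}

\begin{assumption}\longthmtitle{Classical solution with density bounded in $H^1$}
\label{as:2D}
The solution of~\eqref{eq:stage3} exists for all $t\geq0$, the functions
$\rho$ and $\bv$ are $C^1$ on $[0,\infty)\times\bar M^*$, each
$\bv(t,\cdot)$ is in $H^2(M^*)$, and
$K=\sup_t\|\rho(t,\cdot)\|_{H^1}<\infty$.
\end{assumption}

This is \cite[Assumption~5.2]{KM:18} without its uniform bound on the
velocity. We now prove \cite[Theorem~5.4]{KM:18}.

\begin{theorem}\longthmtitle{Convergence of the density}
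\label{th:stage3}
Let $M^*$ be a bounded connected open set with Lipschitz boundary, and let
$\rho^*\in H^1(M^*)$ be nonnegative, with the same mass as $\rho$. Under
Assumption~\ref{as:2D}, $\rho\rightarrow\rho^*$ and $\bv\rightarrow0$ in
$L^2(M^*)$ as $t\rightarrow\infty$.
\end{theorem}
\begin{proof}
Let $E=\frac12\int_{M^*}(\sigma^2+|\bv|^2)$. Integrating by parts, with
$\bv=0$ on $\partial M^*$:
\begin{align*}
  \dot E=\int_{M^*}\rho\bv\cdot\nabla\sigma
  +\int_{M^*}\bv\cdot(-\rho\nabla\sigma+\Delta\bv-\bv)=-\|\bv\|_{H^1}^2.
\end{align*}
For $n\in\mathbb{N}$ and $s\in[0,1]$, let $\rho_n(s)$, $\sigma_n(s)$ and
$\bv_n(s)$ be the fields at time $n+s$. Since $E$ is nonincreasing and
nonnegative:
\begin{align*}
  \delta_n^2:=\int_0^1\|\bv_n(s)\|_{H^1}^2\,ds=E(n)-E(n+1)\rightarrow0.
\end{align*}

\emph{The density freezes.} By the Cauchy-Schwarz inequality,
\begin{align*}
  \|\partial_t\rho\|_{L^1}
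  =\|\bv\cdot\nabla\rho+\rho\,\nabla\cdot\bv\|_{L^1}\leq2K\|\bv\|_{H^1},
\end{align*}
so that $\|\rho_n(s)-\rho_n(0)\|_{L^1}\leq2K\delta_n$. By
Lemma~\ref{le:rellich}, we may restrict $n$ to a subsequence along which
$\rho_n(0)$ converges in $L^2$ to some $\bar\rho\in H^1(M^*)$. By the same
lemma, for every $s$ we then have $\rho_n(s)\rightarrow\bar\rho$ strongly in
$L^2$ and weakly in $H^1$. Set $\bar\sigma=\bar\rho-\rho^*$, and note that
$\int_{M^*}\bar\sigma=0$.

\emph{The force vanishes in the limit.} Let $Q=(0,1)\times M^*$ and
$\varphi\in C_c^\infty(Q;\real^2)$. The velocity equation gives:
\begin{align*}
  \int_Q\rho_n\nabla\sigma_n\cdot\varphi
  =\int_Q\bv_n\cdot(\partial_s\varphi+\Delta\varphi-\varphi).
\end{align*}
The right side tends to zero because $\|\bv_n\|_{L^2(Q)}\leq\delta_n$. On
the left, for each $s$, the factor $\rho_n\varphi$ converges strongly and
$\nabla\sigma_n$ converges weakly in $L^2(M^*)$, and both are bounded there
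uniformly in $n$ and $s$. By dominated convergence in $s$, the left side
tends to $\int_Q\bar\rho\,\nabla\bar\sigma\cdot\varphi$. Hence
$\bar\rho\,\nabla\bar\sigma=0$ a.e.

\emph{The limit is the target.} Where $\bar\sigma>0$ we have
$\bar\rho>\rho^*\geq0$, and therefore $\nabla\bar\sigma=0$ a.e.\ on that
set. By Lemma~\ref{le:plus}, $\bar\sigma_+$ is constant. Since $\bar\sigma$
has zero mean, this constant cannot be positive. So $\bar\sigma\leq0$, and
the zero mean forces $\bar\sigma=0$. By dominated convergence again, along
the subsequence:
\begin{align*}
  E(n+1)\leq\int_0^1E(n+s)\,ds
  \leq\frac12\int_0^1\|\sigma_n(s)\|_{L^2}^2\,ds+\frac{\delta_n^2}{2}
  \rightarrow0.
\end{align*}
As $E$ is nonincreasing, $E(t)\rightarrow0$ as $t\rightarrow\infty$.
\end{proof}

\begin{rem}\longthmtitle{Vacuum in the limit}
\label{rem:2D}
The argument in~\cite{KM:18} passes from $\rho\nabla\sigma=0$ to
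$\nabla\sigma=0$ on the limit set. This needs the limit density to be
positive a.e., which positivity at finite times does not by itself
guarantee. Working with $\bar\sigma_+$ avoids the issue, since the density
is automatically positive wherever it exceeds the target.
\end{rem}

\section{Conclusions}
\label{sec:conclusions}
In this paper, we reproved the three convergence theorems of~\cite{KM:18}
for global smooth solutions. The 1D theorem and the convergence of the 2D
domain reduce to linear equations, and come with exponential rates. The
convergence of the 2D density needs only the energy identity and the
compactness supplied by the assumed $H^1$ bound, and we claim no rate for
it. As in~\cite{KM:18}, global existence and this $H^1$ bound remain
hypotheses. Deriving them from conditions on the initial data is a natural
next step.

\begin{thebibliography}{99}

\bibitem{AF:03}
{\sc R.~A. Adams and J.~J.~F. Fournier}, {\em Sobolev Spaces}, 2nd ed.,
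Academic Press, 2003.

\bibitem{ECB:26}
{\sc M.~Emerick, S.~P. Chhatoi, and B.~Bamieh}, {\em On distributed control
of continuum swarms: Local controllers as differential operators},
arXiv:2604.25187, 2026.

\bibitem{EPB:24}
{\sc M.~Emerick, S.~Patterson, and B.~Bamieh}, {\em Optimal assignment and
motion control in two-class continuum swarms}, arXiv:2407.18159, 2024.

\bibitem{RE:01}
{\sc R.~Erban}, {\em On the static-limit solutions to the Navier--Stokes
equations of compressible flow}, J. Math. Fluid Mech., 3 (2001),
pp.~393--408.

\bibitem{EA:17}
{\sc U.~Eren and B.~A\c{c}{\i}kme\c{s}e}, {\em Velocity field generation for
density control of swarms using heat equation and smoothing kernels},
arXiv:1710.00299, 2017.

\bibitem{FP:98}
{\sc E.~Feireisl and H.~Petzeltov\'a}, {\em On the zero-velocity-limit
solutions to the Navier--Stokes equations of compressible flow},
Manuscripta Math., 97 (1998), pp.~109--116.

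\bibitem{FP:99}
{\sc E.~Feireisl and H.~Petzeltov\'a}, {\em Large-time behaviour of
solutions to the Navier--Stokes equations of compressible flow}, Arch.
Ration. Mech. Anal., 150 (1999), pp.~77--96.

\bibitem{GT:01}
{\sc D.~Gilbarg and N.~S. Trudinger}, {\em Elliptic Partial Differential
Equations of Second Order}, Springer, 2001.

\bibitem{KS:77}
{\sc A.~V. Kazhikhov and V.~V. Shelukhin}, {\em Unique global solution with
respect to time of initial-boundary value problems for one-dimensional
equations of a viscous gas}, J. Appl. Math. Mech., 41 (1977), pp.~273--282.

\bibitem{KM:18}
{\sc V.~Krishnan and S.~Mart\'inez}, {\em Distributed control for spatial
self-organization of multi-agent swarms}, SIAM J. Control Optim., 56 (2018),
pp.~3642--3667. Statement numbers and our remarks refer to the version
arXiv:1705.03109.

\bibitem{NS:00}
{\sc A.~Novotn\'y and I.~Stra\v{s}kraba}, {\em Stabilization of weak
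solutions to compressible Navier--Stokes equations}, J. Math. Kyoto Univ.,
40 (2000), pp.~217--245.

\bibitem{PW:67}
{\sc M.~H. Protter and H.~F. Weinberger}, {\em Maximum Principles in
Differential Equations}, Prentice-Hall, 1967.

\bibitem{SX:26}
{\sc X.~Song and C.~Xiong}, {\em Uniform exponential stability for finite
energy weak solutions to the barotropic compressible Navier--Stokes
equations with large potential external forces}, arXiv:2610.35320, 2026.

\end{thebibliography}

\end{document}
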